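# Conditional tail moments under the joint collapse of many portfolios: a sharp threshold for FGM dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies higher-order conditional tail moments of an individual loss when $d$ portfolios of $n\ge2$ positions collapse together. The $n$ loss vectors are independent and identically distributed, with a Farlie–Gumbel–Morgenstern (FGM) copula and convolution-equivalent marginals. For $d=2$, the asymptotics of these moments are known not to depend on the copula. We determine for how many portfolios this remains true. If the individual loss has a rapidly varying tail, it is true for every $d$. If the tail is regularly varying with index $-\alpha$ and the order of the moment is $\beta<\alpha$, it is true for all FGM copulas if and only if $d\le 2^{n+1}-3$. For larger $d$ there are copulas under which the limiting factor $\alpha/(\alpha-\beta)$ falls as low as $2\alpha/(2\alpha-\beta)$, according to the relative sizes of the thresholds. We characterize these copulas and give asymptotic formulas that hold uniformly over the FGM family.

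**Keywords**: Asymptotics, Conditional tail moment, Convolution equivalence, FGM copula, Intersecting family.

**Mathematics Subject Classification (2020)** Primary 62P05 · Secondary 60G70, 05D05

## 1. Introduction

Consider an investment portfolio of $n\ge 2$ assets together with $d-1$ hedging portfolios. An investor may, for example, hold one book against market risk, another against currency risk and a third against inflation. Let $X_{i1}$ be the net loss on the $i$th asset, and let $X_{i2},\dots,X_{id}$ be the net losses on its hedges. For thresholds $\mathbf x=(x_1,\dots,x_d)$, the aggregate losses and the event of joint collapse are
$$S_j=\sum_{i=1}^nX_{ij},\qquad \mathcal C_{\mathbf x}=\{S_1>x_1,\dots,S_d>x_d\}.$$
For $\beta>0$, $0<\zeta\le1$ and $1\le k\le n$, the contribution of the $k$th asset is measured by
$$\rho_k(\mathbf x;\beta,\zeta)=E\left((X_{k1}^+)^\beta\,\middle|\,X_{k1}>\zeta x_1,\ \mathcal C_{\mathbf x}\right).\tag{1.1}$$
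For $\zeta=0$, the condition on $X_{k1}$ is dropped.

Chen, Wang and Cheng (2025) introduced this quantity for $d=2$, building on the joint expected shortfall of Ji et al. (2021) and the tail moments of Li (2023) and Wang and Li (2024). For i.i.d. pairs with an FGM copula and convolution-equivalent marginals, they found that the copula disappears from the asymptotics. Their argument needs the leading constant in $P(\mathcal C_{\mathbf x})$ to be positive. Their Remark 4.1 shows that this constant vanishes for one asset with parameter $\theta=-1$, but never for two or more assets.

Thus two assets suffice to hide the dependence on one hedge. This raises a question that does not seem to have been asked: *how many hedges does it take before the dependence shows again?*

Several works are close to this question. Das and Fasen-Hartmann (2023) showed that joint exceedances of sums of nonnegative regularly varying vectors can require several large jumps. They work with regular variation on subcones and thresholds that grow proportionally. Hu et al. (2026) obtained second-order expansions for a higher-moment risk measure under FGM contagion. Blier-Wong et al. (2022) represented multivariate FGM copulas by Bernoulli vectors, and Blier-Wong et al. (2023) applied this representation to risk aggregation. To our knowledge, none of these works identifies a critical dimension.

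We keep the model of i.i.d. FGM loss vectors with convolution-equivalent marginals and let the thresholds grow at unrelated rates. For regularly varying investment losses, the answer is exactly $2^{n+1}-3$ hedges, that is, $d=2^{n+1}-2$ portfolios. Five hedges are needed for two assets, and thirteen for three. At this dimension, a copula built from the affine hyperplanes of $\mathbb F_2^n$ can double the tail index seen by (1.1). For rapidly varying investment losses, no number of hedges changes the first-order asymptotics.

The proofs use the Bernoulli representation to turn joint collapse into a covering problem. That problem belongs to the theory of intersecting hypergraphs of Frankl and Füredi (1986). The counting argument and the finite geometries used below are of the kind found there. Our contribution is the reduction to that problem and the resulting limit theorems.

## 2. Preliminaries and main results

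Limits are taken as $x\to\infty$ or $\min_jx_j\to\infty$, with $n$ and $d$ fixed. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f=O(g)$ and $g=O(f)$. For a distribution $V$, put $\overline V=1-V$ and $\widehat V(\gamma)=\int e^{\gamma s}V(\mathrm ds)$. All loss distributions have support unbounded above.

### 2.1 Distribution classes

For $\gamma\ge0$, we write $V\in\mathscr L(\gamma)$ if $\overline V(x-s)/\overline V(x)\to e^{\gamma s}$ for every real $s$. If in addition $\widehat V(\gamma)<\infty$ and $\overline{V*V}(x)\sim2\widehat V(\gamma)\overline V(x)$, then $V$ is convolution equivalent, written $V\in\mathscr S(\gamma)$.

For $0<\alpha\le\infty$, we write $V\in\mathscr R_{-\alpha}$ if $\overline V(tx)/\overline V(x)\to t^{-\alpha}$ for every $t>1$, where $t^{-\infty}=0$. Recall that $\mathscr R_{-\alpha}\subset\mathscr S(0)$ for $\alpha<\infty$, and that $\mathscr S(\gamma)\subset\mathscr R_{-\infty}$ for $\gamma>0$.

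We use one standard convolution result; see Cline (1986), Pakes (2004), or iterate Lemma 4.2 of Chen et al. (2025). If $V\in\mathscr S(\gamma)$ and $\overline{V_i}(x)/\overline V(x)\to l_i\in[0,\infty)$ for $1\le i\le n$, then
$$\frac{\overline{V_1*\cdots*V_n}(x)}{\overline V(x)}\to\sum_{i=1}^nl_i\prod_{m\ne i}\widehat{V_m}(\gamma).\tag{2.1}$$

### 2.2 The FGM distribution

A $d$-variate FGM copula is a copula with density
$$c(\mathbf u)=1+\sum_{A\subset\{1,\dots,d\},\,|A|\ge2}\theta_A\prod_{j\in A}(1-2u_j).$$

**Assumption 2.1.** The vectors $(X_{i1},\dots,X_{id})$, $1\le i\le n$, are i.i.d. with an FGM copula and marginals $F_j\in\mathscr S(\gamma_j)$, where $\gamma_j\ge0$, $n\ge2$ and $d\ge2$.

The density $c$ is affine in each variable, so it is determined by its values at the vertices of the cube. Put $\mu(b)=2^{-d}c(b)$ for $b\in\{0,1\}^d$. Then
$$c(\mathbf u)=\sum_b\mu(b)\prod_{j=1}^d\psi_{b_j}(u_j),\qquad\psi_1(u)=2u,\quad\psi_0(u)=2(1-u).\tag{2.2}$$
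Here $\mu$ is the law of a vector of Bernoulli$(1/2)$ variables, and every such law gives an FGM copula. This is the representation of Blier-Wong et al. (2022).

We may therefore introduce i.i.d. vectors $(I_{i1},\dots,I_{id})$ with law $\mu$ such that, given $\mathbf I=(I_{ij})$, all the losses are independent. The conditional distribution of $X_{ij}$ is
$$F_j^\vee=F_j^2\ \text{ if }I_{ij}=1,\qquad F_j^\wedge=1-\overline{F_j}^{\,2}\ \text{ if }I_{ij}=0.$$

Call $b$ a *scenario* if $\mu(b)>0$. The *gap* of $n$ scenarios, with repetitions allowed, is the set of coordinates at which all of them vanish. Let $\mathscr G$ be the family of all gaps; it may contain the empty set. Put
$$N_j=\sum_{i=1}^nI_{ij},\qquad\Gamma=\{j:N_j=0\},\qquad\pi(\mathbf x)=P(N_1=0\mid\mathcal C_{\mathbf x}).$$
Thus $\mathscr G$ is the set of possible values of $\Gamma$. Finally, define
$$\kappa_j(0)=n\,\widehat{F_j^\wedge}(2\gamma_j)^{n-1},\qquad\kappa_j(r)=2r\,\widehat{F_j^\vee}(\gamma_j)^{r-1}\,\widehat{F_j^\wedge}(\gamma_j)^{n-r}\quad(1\le r\le n),$$
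$$a_U=E\Big(\mathbf 1(\Gamma=U)\prod_{j=1}^d\kappa_j(N_j)\Big),\qquad t_U(\mathbf x)=\prod_{j\in U}\overline{F_j}(x_j).$$
Note that $a_U>0$ exactly when $U\in\mathscr G$.

### 2.3 Main results

The first theorem gives the probability of joint collapse, including the cases where the usual leading constant $a_\emptyset$ vanishes.

**Theorem 2.1.** *Under Assumption 2.1, uniformly over all FGM copulas,*
$$P(\mathcal C_{\mathbf x})\sim\prod_{j=1}^d\overline{F_j}(x_j)\sum_{U\in\mathscr G}a_Ut_U(\mathbf x),\tag{2.3}$$
$$\pi(\mathbf x)\sim\frac{\sum_{U\in\mathscr G,\,1\in U}a_Ut_U(\mathbf x)}{\sum_{U\in\mathscr G}a_Ut_U(\mathbf x)}.\tag{2.4}$$

The next theorem treats the moments. Put $c_\zeta=1$ for $0<\zeta\le1$, and $c_0=1/n$.

**Theorem 2.2.** *Let Assumption 2.1 hold, and fix $1\le k\le n$ and $0\le\zeta\le1$. Uniformly over all FGM copulas,*

- *if $F_1\in\mathscr R_{-\infty}$, in particular if $\gamma_1>0$, then for every $\beta>0$,*
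$$\rho_k(\mathbf x;\beta,\zeta)\sim c_\zeta x_1^\beta;\tag{2.5}$$
- *if $F_1\in\mathscr R_{-\alpha}$ and $0<\beta<\alpha<\infty$, then*
$$\rho_k(\mathbf x;\beta,\zeta)\sim c_\zeta x_1^\beta\left((1-\pi(\mathbf x))\frac{\alpha}{\alpha-\beta}+\pi(\mathbf x)\frac{2\alpha}{2\alpha-\beta}\right).\tag{2.6}$$

In the second case, call a copula *robust* if it gives the same answer as for two portfolios, namely
$$\rho_k(\mathbf x;\beta,\zeta)\sim c_\zeta\frac{\alpha}{\alpha-\beta}x_1^\beta.\tag{2.7}$$
Our main result says when this happens.

**Theorem 2.3.** *Let Assumption 2.1 hold with $F_1\in\mathscr R_{-\alpha}$ and $0<\beta<\alpha<\infty$. Fix $1\le k\le n$ and $0\le\zeta\le1$.*

*(i) An FGM copula is robust if and only if no inclusion-minimal member of $\mathscr G$ contains $1$. If it is not robust, then*
$$\liminf\frac{\rho_k(\mathbf x;\beta,\zeta)}{c_\zeta x_1^\beta}=\frac{2\alpha}{2\alpha-\beta},\qquad\limsup\frac{\rho_k(\mathbf x;\beta,\zeta)}{c_\zeta x_1^\beta}=\frac{\alpha}{\alpha-\beta}.$$

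*(ii) All $d$-variate FGM copulas are robust if and only if*
$$d\le2^{n+1}-3.$$
*In this range, (2.7) holds uniformly over the copulas.*

*(iii) Let $d=2^{n+1}-2$, and index the portfolios by the affine hyperplanes $H$ of $\mathbb F_2^n$. Let $\mu$ be the law of $(\mathbf 1(\xi\notin H))_H$, with $\xi$ uniform on $\mathbb F_2^n$. This copula is not robust. If all $\gamma_j=0$, then*
$$\pi(\mathbf x)\sim\frac{\overline{F_1}(x_1)}{\overline{F_1}(x_1)+\cdots+\overline{F_d}(x_d)}.\tag{2.8}$$

We next measure how much the copula can reduce the probability of collapse. Suppose that all marginals equal $F$ and all thresholds equal $x$. By (2.3),
$$P(\mathcal C_{\mathbf x})\sim K\,\overline F(x)^{d+g},\qquad g=\min_{U\in\mathscr G}|U|,$$
for some $K>0$. Under independence, $g=0$. Let $g^*(d,n)$ be the largest value of $g$ over all $d$-variate FGM copulas.

**Theorem 2.4.** *Let $n,d\ge2$ and $h=\lfloor(d+2)/2^n\rfloor$. Then*
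$$\frac d{2^n}-\log_2d\le g^*(d,n)\le\max\{0,h-1\}.$$
*The upper bound is attained if $h$ is zero or a power of two. For $n\in\{2,3\}$, it is also attained whenever a Hadamard matrix of order $4h$ exists.*

Finally, fix an integer $q\ge2$. In (2.2), let each coordinate of a vector with law $\mu$ vanish with probability $1/q$, and take
$$\psi_1(u)=\frac q{q-1}u^{1/(q-1)},\qquad\psi_0(u)=q\big(1-u^{1/(q-1)}\big).\tag{2.9}$$
These are the generalized FGM copulas of Blier-Wong et al. (2024) with common shape parameter $1/q$. The choice $q=2$ gives the FGM family.

**Theorem 2.5.** *In the setting of Theorem 2.3, replace the FGM family by the family (2.9). All of its members are robust if $d<q+q^2+\cdots+q^n$. If $q$ is a prime power, this condition is also necessary.*

**Remark 2.1.** The usual FGM submodels are robust in every dimension, because they have an empty gap. If $\theta_A=0$ for all odd $|A|$, as in models with pairwise interactions only, then the complement of a scenario is a scenario. If the copula is exchangeable, then some scenario has at least $d/2$ ones, and two of its permutations have no common zero.

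**Remark 2.2.** For light tails, the same threshold appears in the overshoot. If $\gamma_1>0$, then (2.3) and (2.4) give, for fixed $t\ge0$,
$$P(S_1>x_1+t\mid\mathcal C_{\mathbf x})=(1-\pi(\mathbf x))e^{-\gamma_1t}+\pi(\mathbf x)e^{-2\gamma_1t}+o(1).$$
The analysis of $\pi$ in Section 4.4 uses only Assumption 2.1. Hence the overshoot is asymptotically exponential with rate $\gamma_1$ for all FGM copulas if and only if $d\le2^{n+1}-3$.

**Remark 2.3.** Chen et al. (2025) use $X_{k1}^\beta$ in (1.1), with $\beta$ an integer when $\zeta=0$. The two versions differ by $O(1)$ whenever $E(X_{k1}^-)^\beta<\infty$. Indeed, given $\mathbf I$, the variable $(X_{k1}^-)^\beta$ decreases in $X_{k1}$, while the probability of $\mathcal C_{\mathbf x}$ increases in $X_{k1}$. Chebyshev's association inequality therefore gives
$$E\big((X_{k1}^-)^\beta\mid\mathbf I,\mathcal C_{\mathbf x}\big)\le E\big((X_{k1}^-)^\beta\mid\mathbf I\big)\le2E(X_{k1}^-)^\beta.$$
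Their light-tailed theorem is stated for $\gamma\ge0$, but its proof uses rapid variation. We have made that hypothesis explicit in (2.5).

## 3. Numerical illustrations

This section evaluates the formulas in the first critical case, $n=2$ and $d=6$, with all $\gamma_j=0$. The numbers come from the asymptotic formulas; no simulation is involved.

Put $s_j=2u_j-1$. For $-1\le\theta\le1$, consider the density
$$c_\theta(\mathbf u)=\prod_{l=1}^3(1-s_ls_{l+3})+\theta\prod_{l=1}^3(s_l-s_{l+3}).$$
It arises from (2.2) as follows. Draw $\varepsilon\in\{-1,1\}^3$ with probability $(1+\theta\varepsilon_1\varepsilon_2\varepsilon_3)/8$, and set $b_l=(1+\varepsilon_l)/2$ and $b_{l+3}=1-b_l$. The bivariate marginals do not depend on $\theta$, and $\theta=1$ gives the copula of Theorem 2.3(iii).

Here $\kappa_j(0)=\kappa_j(1)=2$ and $\kappa_j(2)=4$. The gap is empty when the sign vectors of the two assets are opposite, which has probability $(1-\theta^2)/8$. It equals a given singleton when they agree only in the corresponding coordinate, with a prescribed sign. This has probability $(1+\theta^2)/16$. Hence
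$$a_\emptyset=8(1-\theta^2),\qquad a_{\{j\}}=8(1+\theta^2).$$
Larger gaps are negligible, so uniformly in $\theta$,
$$\pi(\mathbf x)\sim\frac{(1+\theta^2)\overline{F_1}(x_1)}{1-\theta^2+(1+\theta^2)\sum_{j=1}^6\overline{F_j}(x_j)}.\tag{3.1}$$

**Table 1.** The bracket in (2.6), with $\pi$ replaced by (3.1), for $\alpha=2.8$, $\beta=2$ and $\overline{F_j}(x_j)=p$ for all $j$.

| $\theta$ | $p=10^{-2}$ | $p=10^{-3}$ | $p=10^{-4}$ | $p\to0$ |
|---|---|---|---|---|
| 0 | 3.482 | 3.498 | 3.500 | 3.500 |
| 0.9 | 3.382 | 3.482 | 3.498 | 3.500 |
| 0.99 | 3.222 | 3.379 | 3.482 | 3.500 |
| 1 | 3.176 | 3.176 | 3.176 | 3.176 |

The limit is discontinuous at $\theta=\pm1$, and the transition takes place when $1-\theta^2$ is of order $p$. The effect is larger if the thresholds are equal and $\overline{F_j}=o(\overline{F_1})$ for $j\ge2$. The limit is then $3.5$ for $|\theta|<1$ and $14/9\approx1.556$ for $|\theta|=1$.

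## 4. Proofs of the main results

### 4.1 Some lemmas

The first lemma handles a portfolio that lies in the gap. For $\gamma=0$ it is known; see Geluk (2009).

**Lemma 4.1.** *If $F\in\mathscr S(\gamma)$, $\gamma\ge0$, then $F^\wedge=1-\overline F^{\,2}\in\mathscr S(2\gamma)$.*

**Proof.** Let $V\in\mathscr L(\lambda)$ with $\widehat V(\lambda)<\infty$, and let $Z,Z'$ be independent with distribution $V$. Put
$$R_V(x,K)=P(Z>K,\ Z'>K,\ Z+Z'>x).$$
For $x>2K$,
$$\overline{V*V}(x)=2\int_{(-\infty,K]}\overline V(x-s)V(\mathrm ds)+R_V(x,K).$$
The integrand is at most $\overline V(x-K)$. By dominated convergence, the integral divided by $\overline V(x)$ tends to $\int_{(-\infty,K]}e^{\lambda s}V(\mathrm ds)$. Consequently, $V\in\mathscr S(\lambda)$ if and only if
$$\lim_{K\to\infty}\limsup_{x\to\infty}\frac{R_V(x,K)}{\overline V(x)}=0.\tag{4.1}$$

Now let $Z_1,\dots,Z_4$ be independent with distribution $F$. Clearly $F^\wedge\in\mathscr L(2\gamma)$, and
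$$\widehat{F^\wedge}(2\gamma)=Ee^{2\gamma(Z_1\wedge Z_3)}\le\widehat F(\gamma)^2<\infty.$$
If the pair $(Z_1\wedge Z_3,Z_2\wedge Z_4)$ satisfies the three inequalities defining $R$, then so do the independent pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$. Hence $R_{F^\wedge}\le R_F^2$, and (4.1) passes from $F$ to $F^\wedge$. ∎

The second lemma gives the moments within one portfolio. Put $L(a)=a/(a-\beta)$ for $\beta<a<\infty$, and $L(\infty)=1$.

**Lemma 4.2.** *Let $V\in\mathscr S(\gamma)\cap\mathscr R_{-a}$ with $0<\beta<a\le\infty$. Let $Z_1,\dots,Z_n$ be independent, with distributions $V_i$ such that $\overline{V_i}(x)/\overline V(x)\to l_i\in[0,\infty)$ and $\sum_il_i>0$. Put $W=\sum_iZ_i$ and*
$$h_x(t)=\sum_{i=1}^nP(Z_i>tx\mid W>x),$$
$$m_x(\zeta)=x^{-\beta}\sum_{i=1}^nE\big((Z_i^+)^\beta\mathbf 1(Z_i>\zeta x)\mid W>x\big).$$
*Then $m_x(0)\to L(a)$. For $0<\zeta\le1$, we have $m_x(\zeta)\sim L(a)h_x(\zeta)$, and $h_x(\zeta)\to1$ except possibly when $a=\infty$ and $\zeta=1$.*

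**Proof.** By (2.1), $P(W>x)\sim\kappa\overline V(x)$, where $\kappa=\sum_il_i\prod_{m\ne i}\widehat{V_m}(\gamma)>0$. For fixed $K>0$, the events
$$B_i=\{W>x,\ |Z_m|\le K\text{ for all }m\ne i\}$$
are disjoint once $x>nK$. Dominated convergence gives
$$\frac{P(B_i)}{\overline V(x)}\to l_i\prod_{m\ne i}\int_{[-K,K]}e^{\gamma s}V_m(\mathrm ds).$$
Thus $P(\bigcup_iB_i\mid W>x)$ tends to $1$ as $x\to\infty$ and then $K\to\infty$. For $0<t<1$ and large $x$, exactly one summand exceeds $tx$ on $B_i$. Since at most $n$ summands can exceed $tx$ elsewhere,
$$h_x(t)\to1\qquad(0<t<1).\tag{4.2}$$

For $t\ge1$, we use
$$h_x(t)\le\frac{\sum_i\overline{V_i}(tx)}{P(W>x)}.\tag{4.3}$$
If $a=\infty$, this gives $h_x(t)\to0$ for $t>1$. Also, $h_x(1)$ stays bounded away from zero, because
$$P(Z_i>x,W>x)\ge\overline{V_i}(x)\prod_{m\ne i}P(Z_m>0).$$
If $a<\infty$, then $\gamma=0$ and $\kappa=\sum_il_i$. Combine (4.3) with
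$$P(Z_i>tx,W>x)\ge\overline{V_i}(tx+nK)\prod_{m\ne i}P(|Z_m|\le K),$$
and let $x\to\infty$ and then $K\to\infty$. This gives $h_x(t)\to t^{-a}$ for every $t\ge1$.

Choose $\eta\in(\beta,a)$. For large $x$ we have $\overline V(2x)\le2^{-\eta}\overline V(x)$. By (4.3), there is therefore a constant $C$ such that $h_x(t)\le Ct^{-\eta}$ for all $t\ge1$ and all large $x$. Since also $h_x\le n$, dominated convergence yields, for $0\le\zeta\le1$,
$$m_x(\zeta)=\zeta^\beta h_x(\zeta)+\int_\zeta^\infty\beta t^{\beta-1}h_x(t)\,\mathrm dt=\zeta^\beta\big(h_x(\zeta)-1\big)+L(a)+o(1).$$
If $a=\infty$ and $\zeta=1$, this reads $m_x(1)=h_x(1)+o(1)$, and $h_x(1)$ is bounded away from zero. In all other cases the first term on the right tends to zero. ∎

The last two lemmas are combinatorial. The zero sets of scenarios form an $n$-wise intersecting family precisely when no gap is empty. Bounds of the following kind, with projective spaces as extremal examples, go back to Frankl and Füredi (1986). We include the short proofs in the form needed here.

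**Lemma 4.3.** *Let $q\ge2$ be an integer. Suppose that each coordinate of a vector $J$ with law $\mu$ vanishes with probability $1/q$. If every gap has at least $g\ge1$ elements, then*
$$d\ge q^ng+q^{n-1}+\cdots+q.$$

**Proof.** Write $Z(b)=\{j:b_j=0\}$. For every set $A$ of coordinates,
$$E|A\cap Z(J)|=|A|/q.\tag{4.4}$$
Hence there is a scenario $b^1$ such that $A_1=Z(b^1)$ has at most $d/q$ elements.

Suppose that $A_r=Z(b^1)\cap\cdots\cap Z(b^r)$ has been constructed, with $r<n$. Repetitions are allowed, so $A_r$ is a gap and is nonempty. The scenario $b^1$ has positive probability and satisfies
$$|A_r\cap Z(b^1)|=|A_r|>|A_r|/q.$$
By (4.4), some scenario $b^{r+1}$ must lie strictly below the mean. Thus $A_{r+1}=A_r\cap Z(b^{r+1})$ satisfies $|A_r|\ge q|A_{r+1}|+1$.

Starting from $|A_n|\ge g$, we obtain $|A_1|\ge q^{n-1}g+q^{n-2}+\cdots+1$. The claim follows from $d\ge q|A_1|$. ∎

**Lemma 4.4.** *Let $q$ be a prime power and $m\ge n$. Index the coordinates by the $q+q^2+\cdots+q^m$ affine hyperplanes $H$ of $\mathbb F_q^m$. Let $\mu$ be the law of $(\mathbf 1(\xi\notin H))_H$, with $\xi$ uniform on $\mathbb F_q^m$. Then each coordinate vanishes with probability $1/q$, and every gap has at least $(q^{m-n+1}-1)/(q-1)$ elements. If $m=n$, the minimal gaps are exactly the singletons.*

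**Proof.** Each hyperplane contains a fraction $1/q$ of the points. The gap of $n$ points consists of the hyperplanes that contain their affine span. This span has some dimension $s\le n-1$, and it lies in $(q^{m-s}-1)/(q-1)$ hyperplanes. If $m=n$, each hyperplane is the span of $n$ points, so each singleton is a gap. ∎

We shall also use two immediate properties. Appending independent coordinates cannot decrease the smallest size of a gap. For independent blocks of coordinates, the smallest sizes add.

### 4.2 Proof of Theorem 2.1

Let $P_{j,r}(x)=P(S_j>x\mid N_j=r)$. This is the tail of the convolution of $r$ copies of $F_j^\vee$ and $n-r$ copies of $F_j^\wedge$, so it does not depend on the copula.

For $r\ge1$, apply (2.1) with $V=F_j$, noting that $\overline{F_j^\vee}\sim2\overline{F_j}$ and $\overline{F_j^\wedge}=o(\overline{F_j})$. For $r=0$, apply (2.1) with $V=F_j^\wedge$, which Lemma 4.1 permits. We obtain
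$$P_{j,r}(x)\sim\kappa_j(r)\overline{F_j}(x)\quad(r\ge1),\qquad P_{j,0}(x)\sim\kappa_j(0)\overline{F_j}(x)^2.\tag{4.5}$$
By conditional independence, for each $U\in\mathscr G$,
$$P(\mathcal C_{\mathbf x},\Gamma=U)=E\Big(\mathbf 1(\Gamma=U)\prod_{j=1}^dP_{j,N_j}(x_j)\Big)\sim a_Ut_U(\mathbf x)\prod_{j=1}^d\overline{F_j}(x_j).$$
All terms in the expectation are nonnegative, and only the $d(n+1)$ relations (4.5) are used. The equivalence is therefore uniform in $\mu$. Summing over all $U$ gives (2.3), and summing over those containing $1$ then gives (2.4). ∎

### 4.3 Proof of Theorem 2.2

Given $\mathbf I$, the first portfolio is independent of the others. Given both $\mathbf I$ and $\mathcal C_{\mathbf x}$, its losses are therefore distributed as independent variables conditioned on their sum exceeding $x_1$. Of these variables, $N_1$ have distribution $F_1^\vee$ and the rest have distribution $F_1^\wedge$.

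Let $h^{(r)}_x$ and $m^{(r)}_x$ be the functions in Lemma 4.2 when $N_1=r$. They do not depend on the copula. Put $w_r=P(N_1=r\mid\mathcal C_{\mathbf x})$, so that $w_0=\pi(\mathbf x)$. The assets are exchangeable and $\mathcal C_{\mathbf x}$ is symmetric in them. Hence
$$\rho_k(\mathbf x;\beta,\zeta)=x_1^\beta\,\frac{\sum_rw_rm^{(r)}_{x_1}(\zeta)}{\sum_rw_rh^{(r)}_{x_1}(\zeta)}\quad(0<\zeta\le1),$$
$$\rho_k(\mathbf x;\beta,0)=\frac{x_1^\beta}n\sum_rw_rm^{(r)}_{x_1}(0).$$
Apply Lemma 4.2 with $V=F_1$ for $r\ge1$, and with $V=F_1^\wedge$ for $r=0$.

**Proof of (2.5).** Both choices of $V$ lie in $\mathscr R_{-\infty}$. Thus, for every $r$, $m_x^{(r)}(0)\to1$ and $m_x^{(r)}(\zeta)\sim h_x^{(r)}(\zeta)$ for $0<\zeta\le1$. This gives (2.5), uniformly in the weights $w_r$.

**Proof of (2.6).** Now $F_1\in\mathscr R_{-\alpha}$ and $F_1^\wedge\in\mathscr R_{-2\alpha}$. Thus $m^{(r)}_x(\zeta)$ tends to $L(\alpha)$ for $r\ge1$ and to $L(2\alpha)$ for $r=0$. Moreover, $h^{(r)}_x(\zeta)\to1$ for $0<\zeta\le1$. This gives (2.6), again uniformly in the weights. ∎

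### 4.4 Proof of Theorem 2.3

By (2.6), a copula is robust if and only if $\pi(\mathbf x)\to0$.

**Proof of (i).** Suppose that no minimal gap contains $1$. Then each gap $U$ containing $1$ strictly contains another gap $U'$, so $t_U=o(t_{U'})$. By (2.4), $\pi(\mathbf x)\to0$.

Next let $U$ be any minimal gap. Send the thresholds to infinity in such a way that $\overline{F_l}(x_l)=o(t_U)$ for every $l\notin U$. This is possible because $t_U$ involves only the coordinates in $U$. By minimality, every other gap $U'$ contains some $l\notin U$, so $t_{U'}=o(t_U)$. Along these thresholds, (2.4) gives
$$\pi(\mathbf x)\to\mathbf 1(1\in U).$$

Some scenario has $b_1=1$, so there is always a minimal gap that does not contain $1$. If another minimal gap contains $1$, then $\liminf\pi=0$ and $\limsup\pi=1$. The remaining assertions follow from (2.6).

**Proof of (ii).** Lemma 4.3 with $q=2$ and $g=1$ shows that, if no gap is empty, then
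$$d\ge2^n+2^{n-1}+\cdots+2=2^{n+1}-2.$$
Thus, for $d\le2^{n+1}-3$, every FGM copula has $a_\emptyset>0$. Each $a_U$ is a polynomial in $\mu$, and the admissible laws $\mu$ form a compact set. Hence $a_\emptyset$ is bounded away from zero and the $a_U$ are bounded. By (2.4), $\pi(\mathbf x)=O(\overline{F_1}(x_1))$ uniformly, and so (2.7) holds uniformly.

Now let $d\ge2^{n+1}-2$. On the first $2^{n+1}-2$ coordinates, use Lemma 4.4 with $q=2$ and $m=n$. Make the other coordinates independent. No gap is empty, and $\{1\}$ is a gap, since the additional coordinates can all equal $1$. By (i), this copula is not robust.

**Proof of (iii).** Non-robustness has just been shown. If all $\gamma_j=0$, the functions $\kappa_j$ coincide. The affine group preserves the law of $\xi$ and acts transitively on the hyperplanes, so the positive numbers $a_{\{j\}}$ are all equal. Also, $t_U=o(\overline{F_j}(x_j))$ whenever $|U|\ge2$ and $j\in U$. Substitution in (2.4) gives (2.8). ∎

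### 4.5 Proof of Theorem 2.4

If $g\ge1$, Lemma 4.3 gives $d\ge2^n(g+1)-2$, that is, $g\le h-1$. This proves the upper bound, which is trivially attained for $h\le1$.

For each $e\ge n+1$, Lemma 4.4 with $q=2$ and $m=e-1$ provides a block of $2^e-2$ coordinates whose gaps have at least $2^{e-n}-1$ elements. If $h=2^s$ with $s\ge1$, take $e=n+s$ and append independent coordinates. This attains the upper bound.

The lower bound is nonpositive for $d<2^{n+1}$. For larger $d$, write
$$d=\sum_{e\in E}2^e+r,\qquad E\subset\{n+1,\dots,\lfloor\log_2d\rfloor\},\quad0\le r<2^{n+1}.$$
Take one independent block for each $e\in E$, and append independent coordinates. Since $n\ge2$,
$$g\ge\frac{d-r}{2^n}-|E|\ge\frac d{2^n}-2-(\log_2d-n)\ge\frac d{2^n}-\log_2d.$$

It remains to use a Hadamard matrix of order $4h$, through two standard constructions from design theory. Normalize its first column to consist of ones. By orthogonality, any three distinct rows $v,v',v''$ agree in exactly
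$$\frac14\sum_j(1+v_jv_j')(1+v_jv_j'')=h$$
columns.

For $n=3$, choose a row $v$ uniformly. For each column $j\ge2$, introduce the two coordinates $(1+v_j)/2$ and $(1-v_j)/2$. These $8h-2$ coordinates are Bernoulli$(1/2)$, because column $j$ is orthogonal to the first column. Any three rows agree in at least $h-1$ of these columns, and each such column contributes one element to the gap.

For $n=2$, fix a row $v^0$ whose second entry is $1$. Change the signs of columns $3,\dots,4h$ so that $v^0$ consists of ones. Choose $v$ uniformly among the $2h$ rows whose second entry is $-1$, and use the $4h-2$ coordinates $(1-v_j)/2$, $j\ge3$. They are Bernoulli$(1/2)$ by orthogonality to the first two columns. Any two such rows agree with $v^0$ in at least $h$ common columns, which include the first but not the second. Their gap therefore has at least $h-1$ elements.

In both cases we have used $2^nh-2\le d$ coordinates. Appending independent ones completes the proof. ∎

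### 4.6 Proof of Theorem 2.5

Under (2.9), the two conditional tails of $X_{ij}$ are
$$\int_{F_j(x)}^1\psi_1(u)\,\mathrm du\sim\frac q{q-1}\overline{F_j}(x),\qquad\int_{F_j(x)}^1\psi_0(u)\,\mathrm du\sim\frac q{2(q-1)}\overline{F_j}(x)^2.$$
Relation (2.1) and Lemma 4.2 require only that such tail ratios converge. Hence (4.5) holds with other positive constants $\kappa_j(r)$, and the proofs of (2.4), (2.6) and Theorem 2.3(i) apply unchanged.

If $d<q+\cdots+q^n$, Lemma 4.3 provides an empty gap, so every copula in the family is robust. If $q$ is a prime power and $d\ge q+\cdots+q^n$, use Lemma 4.4 with $m=n$, and append independent coordinates that vanish with probability $1/q$. Then $\{1\}$ is a minimal gap, so the copula is not robust. ∎
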